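# Optimal Orders of Fractional Moments for Bounding a Probability: Coalescence and Exact Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maximum entropy reconstructions from fractional moments are used to evaluate failure probabilities, with the orders of the moments found by a nonconvex numerical search. We ask which $n$ real orders confine $P(X>x)$ to the shortest interval when nothing but the moments is known, and how short that interval is. Let $X>0$ have infinite support and a finite moment of some nonzero order. For every threshold and every $n\ge3$, we prove that distinct orders are never optimal: the constraints $E(X^\tau\ln^kX)$, $0\le k<n$, at a suitable single order $\tau$ do strictly better. For odd $n$, the optimal length is the infimum over $\tau$ of a ratio of two Hankel determinants, which has at most $(n+1)/2$ local minima. When $\ln X$ has a log-concave density, we find the asymptotics of the optimal length with its exact constant, uniformly over such densities and over thresholds interior to the support. For continuous positive densities with power behavior at both $0$ and $\infty$, the optimal length decays only like an explicit multiple of $1/\ln n$.

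**Keywords:** fractional moments; maximum entropy; Tchebycheff systems; Christoffel function; Chernoff bound; heavy tails

**MSC:** 44A60; 60E15; 41A17; 42C05; 62E17

## 1. Introduction

A distribution is often known only through a few expectations, while the quantity of interest is a probability $P(X>x)$, for instance that a structure fails. For a positive $X$ with distribution $F$ and density $f$, a widely used method prescribes $n$ fractional moments $E(X^{\alpha_j})$ and replaces $f$ by the maximum entropy (MaxEnt) density with those moments [1–3],

$$f_n(t)=\exp\Big\{-\lambda_0-\sum_{j=1}^n\lambda_jt^{\alpha_j}\Big\}.$$

Since the orders $\alpha_j$ are free, one must decide which to use and how many.

Novi Inverardi and Tagliani [1] study the existence of $f_n$ and its convergence in entropy. They choose the orders by minimizing the entropy $h_{f_n}$, a nonconvex problem in $n$ variables, and control probabilities through

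$$|F_n(x)-F(x)|\le\sqrt{2(h_{f_n}-h_f)}.\tag{1}$$

This bound contains the unknown entropy $h_f$ and does not improve when the event is rare. They also observe that the orders should depend on the quantity to be computed.

We follow that observation for the quantity $P(X>x)$. The moments confine it to an interval, whose length bounds the error of MaxEnt and of every other reconstruction matching those moments. Let $\delta_n(x)$ be the infimum of this length over all choices of $n$ orders. We show that the optimal orders coalesce, so the search reduces to one variable. When $\ln X$ has a log-concave density, we also prove that

$$\delta_n(x)\sim\frac{2\pi\,xf(x)}{\Omega_n},\tag{2}$$

where $\Omega_n$ is an explicit functional of $r\mapsto f(xe^r)f(xe^{-r})/f(x)^2$. This relation is uniform in $f$ and in $x$ interior to the support, so it also gives the number of moments needed for rare events.

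Section 2 formulates the problem and discusses earlier work. Section 3 collects the facts needed about Tchebycheff systems (T-systems). Section 4 finds the optimal orders, and Section 5 proves (2) and applies it to the choice of $n$.

## 2. The Role of the Orders in Bounding a Probability

Throughout, $X>0$ has infinite support, $x>0$ is the threshold, and $\mu$ is the law of $\ln(X/x)$. The normalized moment curve is

$$M(\alpha)=\int e^{\alpha s}\,d\mu(s)=x^{-\alpha}E(X^\alpha).$$

We assume that the interior $\mathcal I$ of $\{M<\infty\}$ is nonempty. It is an interval whose closure contains $0$.

For a finite multiset $B$ of real numbers, put $D_B=\prod_{\beta\in B}(d/ds-\beta)$ and $V_B=\ker D_B$. This real space has dimension $|B|$. It is spanned by the functions $s^ke^{\beta s}$ with $k$ less than the multiplicity of $\beta$. Unions of multisets add multiplicities, and zeros are always counted with multiplicity.

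For $\boldsymbol\alpha\in\mathcal I^n$, put $A=\{0,\alpha_1,\dots,\alpha_n\}$. Let $\mathcal C(\boldsymbol\alpha)$ consist of the probability measures on $\mathbb R$ that give every function of $V_A$ the same integral as $\mu$ does. Distinct nonzero orders prescribe $n$ fractional moments. The *coalescent* choice $(\tau,\dots,\tau)$, $\tau\ne0$, prescribes $E(X^\tau\ln^kX)$ for $0\le k<n$. Define

$$w(\boldsymbol\alpha)=\sup_{\mu'\in\mathcal C(\boldsymbol\alpha)}\mu'[0,\infty)-\inf_{\mu'\in\mathcal C(\boldsymbol\alpha)}\mu'(0,\infty),\qquad \delta_n(x)=\inf w(\boldsymbol\alpha),$$

where the last infimum is over distinct nonzero orders in $\mathcal I$.

Thus $w$ is the length of the shortest interval that the moments guarantee to contain $P(X>x)$ and $P(X\ge x)$. The support of $X$ is not assumed known. Whenever the MaxEnt density exists, $|F_n(x)-F(x)|\le w(\boldsymbol\alpha)$. Unlike (1), this bound depends on the prescribed moments alone.

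Lin [4] showed that suitable infinite sequences of fractional moments determine $F$. For finitely many *fixed* orders, the sharp bounds belong to the theory of Chebyshev, Markov, Stieltjes and Krein [5,6]. For integer orders their distance is given by a Christoffel function (see [7] for the statistical interpretation), with asymptotics in [8,9]. Optimizing a *single* order gives Chernoff's bound for $\ln X$, also called the moment bound [10,11].

For many free exponents, the closest results we know are the pointwise Nikolskii inequalities of Borwein and Erdélyi [12] (see also [13], Theorem 7.1). They concern Lebesgue measure on an interval and are sharp up to constants. Work on such inequalities uses the zero-counting comparison of Pinkus and Smith [13,14], which moves exponents in one direction. Lemma 3 below adds a second-order comparison that moves two exponents toward each other.

## 3. Some Facts about T-Systems of Exponentials

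The two lemmas of this section are classical in substance [5,6]. We prove them because we need repeated exponents and the whole real line.

**Lemma 1.** *A nonzero $u\in V_B$ has at most $|B|-1$ real zeros. If it has exactly that many, then for each $\beta\in B$ we have $D_{B\setminus\{\beta\}}u=ce^{\beta s}$, where $c\neq0$ has the sign of $u$ near $+\infty$.*

**Proof.** For $\gamma\in B$, the function $v=e^{\gamma s}(e^{-\gamma s}u)'$ belongs to $V_{B\setminus\{\gamma\}}$. Rolle's theorem and induction give the bound.

If $u$ has $|B|-1\ge1$ zeros, then $v\not\equiv0$ has $|B|-2$ zeros in their convex hull, and hence no others. To the right of the last zero of $u$, the function $v$ therefore has the sign of $u$. Iterating proves the second assertion. □

Consequently, Hermite interpolation with $|B|$ conditions is uniquely solvable in $V_B$. Let $Z$ be a multiset of $|B|-1$ nonzero points, all of even multiplicity. Denote by $K_{B,Z}$ the element of $V_B$ that vanishes on $Z$ and equals $1$ at $0$. It has no other zeros, so it is nonnegative. It depends continuously on $B$, together with its derivatives in $s$, as one sees by using divided differences of $\beta\mapsto e^{\beta s}$ as a basis.

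**Lemma 2.** *For every $\boldsymbol\alpha\in\mathcal I^n$,*

$$w(\boldsymbol\alpha)=\min\Big\{\int K\,d\mu:\ K\in V_A,\ K\ge0,\ K(0)=1\Big\}.\tag{3}$$

*The minimum is attained at some $K_{B,Z}$ with $B\subset A$.*

**Proof.** *1. The form of a minimizer.* Since $\mu$ has infinite support, $\int|\cdot|\,d\mu$ is a norm on $V_A$. The minimizers thus form a nonempty compact convex set. Let $K$ be one of its extreme points and $\lambda>0$ the minimum. Let $Z$ be the zeros of $K$, and $B$ the smallest multiset with $K\in V_B$. Put $B'=B\cup\{0\}$ if $0\notin B$ and $\min B<0<\max B$, and $B'=B$ otherwise.

By the minimality of $B$, the terms of $V_{B'}$ that dominate at $\pm\infty$ occur in $K$. Hence any $G\in V_{B'}$ vanishing on $Z\cup\{0\}$ satisfies $|G|\le CK$ for some $C>0$. Both $K\pm G/C$ are then minimizers, so $G=0$. It follows that $|B'|\le|Z|+1\le|B|$. Therefore $K=K_{B,Z}$, and either $0\in B$ or all elements of $B$ have the same sign.

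*2. The inequality $w\ge\lambda$.* For $0<t<\lambda$, the functional $u\mapsto\int u\,d\mu-tu(0)$ is strictly positive on the nonzero nonnegative elements of $V_A$. By finite-dimensional separation, it is a positive combination of point evaluations. Adding mass $t$ at $0$ gives a member of $\mathcal C(\boldsymbol\alpha)$. Thus $w\ge t$.

*3. The inequality $w\le\lambda$.* It suffices to find $U^\pm\in V_A$ with

$$U^+\ge\mathbf 1_{[0,\infty)},\qquad U^-\le\mathbf 1_{(0,\infty)},\qquad U^+-U^-=K.$$

The substitution $U^\pm(s)\mapsto1-U^\mp(-s)$ reverses the exponents, so we may assume that $0\in B$ or $B\subset(0,\infty)$. Let $U^\pm\in V_B$ interpolate the step function on $Z$, with $U^+(0)=1$ and $U^-(0)=0$. Their difference is $K$.

Let $U$ be either function. Its $d=|B|$ nodes form a left group with value $0$ and a right group with value $1$. If $B\subset(0,\infty)$, add $-\infty$ to the left group as a simple node. If a group is empty, then $U=U^+\equiv1$ or $U=U^-\equiv0$, and the required inequality holds.

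Otherwise apply Rolle's theorem within each group. This gives $d-2$ zeros of $U'\in V_{B\setminus\{0\}}$ when $0\in B$, and $d-1$ zeros of $U'\in V_B$ when $B\subset(0,\infty)$. By Lemma 1 there are no others. So $U$ increases from $0$ to $1$ in the gap between the groups. Moreover, the zeros of $U$ to the left of the gap, and those of $U-1$ to its right, are exactly the prescribed ones. All have even multiplicity except the simple one at $0$. Both inequalities follow. □

## 4. Solution of the Optimal Order Problem

### 4.1. Coalescence of Exponents

The key fact is that merging exponents can lower $K_{B,Z}$ at all points at once, whatever $\mu$ may be.

**Lemma 3.** *Let $B=B_0\cup B_1$, where the elements of $B_1$ are not all equal. There is $\tau\in(\min B_1,\max B_1)$ such that, if $B^\tau$ is obtained by replacing every element of $B_1$ by $\tau$, then*

$$K_{B^\tau,Z}(s)<K_{B,Z}(s)\qquad\text{for all }s\notin Z\cup\{0\}.$$

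**Proof.** We keep $Z$ fixed and omit it from the notation.

*1. The slope $K_B'(0)$ increases strictly with each exponent.* Let $\alpha<\beta$, $|C|=|Z|$, and

$$G=K_{C\cup\{\beta\}}-K_{C\cup\{\alpha\}}\in V_{C\cup\{\alpha,\beta\}}.$$

Lemma 1, applied to the first term, gives $D_{C\cup\{\alpha\}}G=c(\beta-\alpha)e^{\beta s}$ with $c>0$. Thus $G\not\equiv0$, and its zeros $Z\cup\{0\}$ are as many as its space permits. By Lemma 1 again, $G$ is positive near $+\infty$. Its only sign change is the simple zero at $0$, so $G'(0)>0$.

*2. Merging two exponents.* Write $B=C\cup\{\alpha,\beta\}$ with $\alpha<\beta$. By step 1 and continuity, there is $\gamma\in(\alpha,\beta)$ for which $K_{C\cup\{\gamma,\gamma\}}$ and $K_B$ have the same slope at $0$. The difference

$$G=K_B-K_{C\cup\{\gamma,\gamma\}}\in V_{C\cup\{\alpha,\beta,\gamma,\gamma\}}$$

vanishes on $Z\cup\{0,0\}$, again the maximal number of zeros. Also

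$$D_{C\cup\{\alpha,\gamma,\gamma\}}G=c(\beta-\gamma)^2e^{\beta s},\qquad c>0.$$

So $G$ is positive near $+\infty$ and has only zeros of even multiplicity. Hence $G>0$ outside $Z\cup\{0\}$.

*3. Merging all of $B_1$.* Apply step 2 once within $B_1$, and call the resulting function $K^*$. The tuples $B_1'\in[\min B_1,\max B_1]^{|B_1|}$ with $K_{B_0\cup B_1'}\le K^*$ on $\mathbb R$ form a nonempty compact set. Minimize $K_{B_0\cup B_1'}(s_1)$ on this set, for a fixed $s_1\notin Z\cup\{0\}$. By step 2, all entries of a minimizer have a common value $\tau$.

Finally, $K_{B^\tau}\le K_B$ with equality at $0$, so the two slopes there agree. Step 1 then excludes $\tau=\min B_1$ and $\tau=\max B_1$. □

### 4.2. The Optimal Orders

For $\tau\in\mathcal I$, the Christoffel function at $0$ of the tilted measure $e^{\tau s}d\mu$ is

$$\Lambda_m(\tau)=\min_{\deg P\le m,\ P(0)=1}\int e^{\tau s}P(s)^2\,d\mu=\frac{\det\big[M^{(i+j)}(\tau)\big]_{i,j=0}^m}{\det\big[M^{(i+j)}(\tau)\big]_{i,j=1}^m}.$$

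In particular, $\Lambda_0=M$ and $\Lambda_1=M-(M')^2/M''$.

**Theorem 1 (Main result).** *Let $X>0$ have infinite support, let $\mathcal I\ne\emptyset$, and let $x>0$.*

*(i) If $n\ge3$ and $\alpha_1<\dots<\alpha_n$ are nonzero orders in $\mathcal I$, there is a nonzero $\tau\in[\alpha_1,\alpha_n]$ with*

$$w(\tau,\dots,\tau)<w(\alpha_1,\dots,\alpha_n).$$

*Moreover, $\delta_n(x)=\inf_{\tau\in\mathcal I}w(\tau,\dots,\tau)$, and distinct orders never attain this value.*

*(ii) For every $m\ge0$,*

$$\delta_{2m+1}(x)=\inf_{\tau\in\mathcal I}\Lambda_m(\tau).\tag{4}$$

*(iii) The local minimizers of $\Lambda_m$ in $\mathcal I$ are exactly the roots of $\det[M^{(i+j+1)}(\tau)]_{i,j=0}^m$. There are at most $m+1$ of them.*

**Proof.** We first show that $w$ is upper semicontinuous on $\mathcal I^n$. Take a minimizer $K_{B,Z}$ in (3), keep $Z$ fixed, and move $B$ along with the orders. The function remains admissible, and its integral varies continuously by dominated convergence. (If $0\in B$ but $0\notin\mathcal I$, use as a basis the constant and the divided differences at the other exponents.) This proves the semicontinuity, and hence

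$$\delta_n(x)=\inf_{\mathcal I^n}w.\tag{5}$$

(i) Let $K=K_{B,Z}$ attain $\lambda=w(\boldsymbol\alpha)$. The number $|B|$ is odd. If $|B|\ge3$, apply Lemma 3 with $B_1$ the nonzero elements of $B$. The new function is admissible for $(\tau,\dots,\tau)$. Its integral is strictly smaller because $\mu$ has infinite support.

If $|B|=1$, then $K$ is a positive exponential. The functional $\ell(u)=\int u\,d\mu-\lambda u(0)$ is nonnegative on the nonnegative elements of $V_A$, and $\ell(K)=0$. Let $\gamma\in A$ be neither its smallest nor its largest element. For each $\varepsilon>0$ there is $C$ with

$$e^{\gamma s}\le CK(s)+\varepsilon\big(e^{s\min A}+e^{s\max A}\big).$$

Applying $\ell$ and letting $\varepsilon\to0$ gives $M(\gamma)=\lambda$. As $|A|\ge4$, there are two such $\gamma$, both in $[\alpha_1,\alpha_n]$. At their midpoint $\tau$, strict convexity gives $w(\tau,\dots,\tau)\le M(\tau)<\lambda$.

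In either case, semicontinuity lets us take $\tau\neq0$. The remaining assertions follow from (5).

(ii) We prove two statements, valid for every $n\geq1$, that will also be used in Section 5.

**(U)** *If $P$ is a real polynomial with $P(0)=1$ and $2\deg P<n$, then $\delta_n(x)\le\int e^{\tau s}P^2d\mu$ for every real $\tau$.*

For $\tau\in\mathcal I$, this follows from (3) and (5). If $\tau\notin\mathcal I$ and the integral is finite, then $\tau$ is an endpoint of $\mathcal I$, and we pass to the limit by dominated convergence.

**(L)** *For distinct nonzero orders, $w(\boldsymbol\alpha)\ge\int e^{\tau s}P^2d\mu$ for some real polynomial $P$ with only real zeros, $P(0)=1$ and $2\deg P\le n$. Here either $\tau\in\mathcal I$, or $\tau=0$ and $P=1$.*

Take a minimizer $K_{B,Z}$. If $|B|=1$, it already has this form. Otherwise apply Lemma 3 with $B_1=B$. The resulting function is $e^{\tau s}\prod_{z\in Z}(1-s/z)$, and $|Z|\le n$.

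For $n=2m+1$, both degree conditions say that $\deg P\le m$. In the exceptional case of (L), the integral equals $1=\lim_{\mathcal I\ni\tau\to0}M(\tau)\ge\inf\Lambda_m$. This proves (4).

(iii) Let $p_k$ be the orthonormal polynomials of $e^{\tau s}d\mu$, with positive leading coefficients. We use their standard properties [15]. The minimizer defining $\Lambda_m$ is $P_\tau=\Lambda_m\sum_{k\le m}p_k(0)p_k$. Minimality and the Christoffel–Darboux formula give

$$\Lambda_m'(\tau)=\int sP_\tau^2e^{\tau s}d\mu=-a\,\Lambda_m^2\,p_m(0)p_{m+1}(0),\qquad a=a(\tau)>0.$$

Each zero $z_j$ of $p_k$ increases strictly with $\tau$, as in Markov's monotonicity theorem. To see this, differentiate the $k$-point Gauss quadrature formula in $\tau$ for a fixed polynomial, and take that polynomial to be $p_k^2/(s-z_j)$. The result is $1=c_jp_k'(z_j)^2z_j'(\tau)$, where $c_j>0$ is the quadrature weight.

By interlacing, $p_mp_{m+1}$ changes from negative to positive, as a function of $s$, at each zero of $p_{m+1}$. It changes in the opposite direction at each zero of $p_m$. Hence $\Lambda_m$ has a strict local minimum when a zero of $p_{m+1}$ crosses $0$, a strict local maximum when a zero of $p_m$ does, and no other critical point. Each zero crosses at most once. Finally, $p_{m+1}(0)$ is a nonzero multiple of the stated determinant. □

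**Remark 1.** The proof of (i)–(iii) remains valid when $\mathcal I$ is replaced by an open subinterval whose closure contains $0$, such as a range $(0,\alpha_{\max})$ of positive orders. For $n=2m+1$, the global optimum is found by comparing at most $m+1$ values of $\Lambda_m$ with its two endpoint limits.

**Example 1.** If $\ln X$ is standard normal and $z=\ln x$, then $\Lambda_1(\tau)=e^{\tau^2/2-\tau z}/(1+(\tau-z)^2)$. Thus $\delta_3(x)=\frac{\sqrt e}{2}e^{-z^2/2}$, attained at both $\tau=z-1$ and $\tau=z+1$. The optimal coalescent order need not be unique.

## 5. Optimal Accuracy and Number of Fractional Moments

### 5.1. The Asymptotic Law

From now on, all orders in $\mathcal I$ are allowed, of either sign. The lower bounds apply a fortiori to positive orders.

For $H\ge0$ and $R>0$, put

$$J_n[H](R)=\frac nR+\frac1\pi\int_0^R\frac{H(r)\,dr}{r^2\sqrt{1-r^2/R^2}}.$$

Call $Q:\mathbb R\to[0,\infty]$ a *potential* if it is convex, finite near $0$, not identically zero, and $Q(0)=0$. Define

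$$S(r)=Q(r)+Q(-r),\qquad \Omega_n(Q)=\inf_{R>0}J_n[(S-1)_+](R).$$

When $X$ has density $f$, the density of $\mu$ is $g(s)=xe^sf(xe^s)$, and $g(0)=xf(x)$. If $g$ is log-concave and $x$ is interior to the support of $f$, then $g(s)=g(0)e^{\beta s-Q(s)}$ for a real $\beta$ and a potential $Q$. In this case

$$S(r)=\ln\frac{f(x)^2}{f(xe^r)f(xe^{-r})},$$

and we write $\Omega_n(f,x)$ for $\Omega_n(Q)$.

**Theorem 2.** *As $n\to\infty$,*

$$\sup_{f,x}\left|\frac{\delta_n(x)\,\Omega_n(f,x)}{2\pi\,xf(x)}-1\right|\longrightarrow0,$$

*where the supremum is over all $f$ for which $\ln X$ has a log-concave density, and all $x$ interior to the support of $f$.*

This class contains the Gamma, Weibull, lognormal, Pareto and Burr families. For a fixed density, log-concavity can be replaced by comparison with a potential.

**Theorem 3.** *Let $\mathcal I\neq\emptyset$, let $f$ be continuous and positive at $x$, let $Q$ be a potential, and let $\beta\in\mathbb R$.*

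*(i) If $\int e^{Q(s)-\beta s}d\mu<\infty$, then $\limsup_n\delta_n(x)\Omega_n(Q)\le2\pi xf(x)$.*

*(ii) If $g\ge ce^{\beta s-Q}$ for some $c>0$, then $\liminf_n\delta_n(x)\Omega_n(Q)\ge2\pi xf(x)$.*

The lower bound uses a scaling limit in a Paley–Wiener space, in the spirit of Lubinsky [16]. The upper bound uses an equilibrium measure with external field [9,17], discretized as in the atomization arguments of [18]. The two bounds must hold with a free tilt $\tau$ and with no regularity beyond convexity.

We begin with two preparations. Replacing $(X,x)$ by $(X^{1/c},x^{1/c})$, $c>0$, leaves $\delta_n$ unchanged. It replaces $Q(s)$ by $Q(cs)$ and multiplies both $g(0)$ and $\Omega_n$ by $c$. We may therefore assume that $Q$ is *normalized*, meaning that $\sup\{r:S(r)\le1\}=1$. Convexity then gives $S(r)\le r$ for $r<1$ and $S(r)\ge r$ for $r>1$. In particular, $J_n[(S-1)_+](R)\ge n/R+(\ln R-1)/\pi$, and

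$$Q(s)\le|s|\quad(|s|<1),\qquad \Omega_n(Q)\ge\frac{\ln n}{\pi}.\tag{6}$$

Next, for $0<u\le R$,

$$\int_0^R\frac{(r-u)_+\,dr}{r^2\sqrt{1-r^2/R^2}}=\operatorname{arccosh}\frac Ru-\frac{\sqrt{R^2-u^2}}R,$$

and the derivative of this expression in $R$ is $\sqrt{R^2-u^2}/R^2$. Suppose that $H(r)=\int(r-|u|)_+\kappa(du)$, where $\kappa\neq0$ is a positive measure that integrates $\ln^+(R/|u|)$ for every $R$. It follows that

$$\min J_n[H]=\frac1\pi\int_{|u|<R}\operatorname{arccosh}\frac R{|u|}\,\kappa(du),\quad\text{where}\quad\frac1\pi\int_{|u|<R}\sqrt{R^2-u^2}\,\kappa(du)=n.\tag{7}$$

In the next two propositions, $(Q_n)$ is any sequence of normalized potentials and $\Omega=\Omega_n(Q_n)$. By (6), $\Omega\to\infty$.

### 5.2. The Lower Bound

**Proposition 1.** *Let $K_n=e^{\tau_ns}P_n^2$, where $\tau_n$ is real and $P_n$ has only real zeros, $P_n(0)=1$ and $2\deg P_n\le n$. Put $E_n=\int K_ne^{-Q_n}ds$. From any subsequence on which $\Omega E_n$ is bounded, one can extract another on which $K_n(t/\Omega)$ converges locally uniformly to a function $k$ with $\int k\,dt\ge2\pi$.*

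**Proof.** *1. Growth on the imaginary axis.* Choose $R$ with $J_n[(S-1)_+](R)\le\Omega+1$. Then $R\ge n/(\Omega+1)$, so $R\Omega\to\infty$. Put $T(s)=P_n(s)P_n(-s)$. The Cauchy–Schwarz inequality eliminates the tilt:

$$\int|T(s)|e^{-S(|s|)/2}ds\le E_n.$$

Let $0<y\le R$. In the complement of $[-R,R]$, the Green function with pole at infinity equals $\operatorname{arcsinh}(y/R)\le y/R$ at $iy$. Harmonic measure seen from $iy$ has density

$$\rho(s)=\frac{y\sqrt{R^2+y^2}}{\pi(s^2+y^2)\sqrt{R^2-s^2}},\qquad|s|<R.$$

We have $\rho\le C/y$ for $|s|\le R/2$, and $\rho\le C(R^2-s^2)^{-1/2}$ elsewhere. Hence $\int\rho\ln\rho\le2\ln\int\rho^{3/2}\le\ln(C/y)$. The maximum principle and Jensen's inequality give

$$\ln|T(iy)|\le\frac{ny}R+\int\rho\ln|T|\le\frac{ny}R+\ln E_n+\int\rho\ln\rho+\int_0^RS\rho.$$

Since $S\le1+(S-1)_+$ and $|T(iy)|=|P_n(iy)|^2$, we obtain

$$|P_n(iy)|^2\le\frac{CE_n}{y}\exp\Big\{(\Omega+1)\,y\sqrt{1+y^2/R^2}\Big\}.$$

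Put $G_n(z)=e^{\tau_nz/(2\Omega)}P_n(z/\Omega)$. Along the given subsequence, for each $t>0$,

$$\limsup_n|G_n(it)|^2\le C'e^t/t.\tag{8}$$

*2. Compactness.* Write $G_n=e^{b_nz}H_n$, where $H_n=\prod(1-z/z_j)e^{z/z_j}$ and the $z_j$ are real. The sums $\sum z_j^{-2}\le|G_n(i)|^2$ are bounded. Therefore $|H_n(z)|\le e^{C|z|^2}$, and, as $H_n(0)=1$, we have $H_n\ge1/2$ on a fixed interval around $0$.

Now $\int G_n(t)^2e^{-Q_n(t/\Omega)}dt=\Omega E_n$ is bounded, and $Q_n(t/\Omega)\to0$ locally uniformly by (6). So $b_n$ is bounded. A subsequence of $G_n$ thus converges locally uniformly to an entire function $G$, with $G(0)=1$ and $G\in L^2(\mathbb R)$.

*3. The type of the limit.* By the Laguerre–Pólya theorem ([19], Chapter VIII), such a limit has the form

$$G(z)=e^{bz-az^2}\prod(1-z/z_j)e^{z/z_j},\qquad a\ge0,\quad b,z_j\in\mathbb R.$$

Thus $|G(it)|^2=e^{2at^2}\prod(1+t^2/z_j^2)$. By (8), $a=0$ and there are $O(t)$ zeros in $[-t,t]$. So $G$ has order at most one.

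The primitive $G_1(z)=\int_0^zG$ is $O(|z|^{1/2})$ on the real axis and $O(e^{|z|/2})$ on the imaginary axis. Apply the Phragmén–Lindelöf principle to $e^{iz/2}G_1(z)/(z+i)$ in the two upper quadrants, and use conjugation for the lower half-plane. This shows that $G_1$, and hence $G$, has exponential type at most $1/2$.

By the Paley–Wiener theorem, the Fourier transform of $G$ is supported in $[-\frac12,\frac12]$. Hence $1=G(0)^2\le\frac1{2\pi}\int G^2$. Take $k=G^2$. □

### 5.3. The Upper Bound

**Proposition 2.** *Let $\varepsilon>0$. For large $n$ there are $\omega=\omega_n\ge\Omega-1$ and $K_n=e^{\tau_ns}P_n^2$, with $\tau_n$ and $P_n$ real, $P_n(0)=1$ and $2\deg P_n<n$, such that*

$$K_n(s)\le\frac{Ce^{Q_n(s)}}{1+\omega^2s^2}\qquad(s\in\mathbb R),\tag{9}$$

*where $C$ is independent of $n$. Moreover, $K_n(t/\omega)$ converges locally uniformly to a function $k$ with $\int k\,dt\le2\pi(1+\varepsilon)$.*

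**Proof.** *1. Regularization.* Fix $n$. Let $q_\ell$ be the largest $\ell$-Lipschitz minorant of $(Q_n-1)_+$. It is convex and nonnegative, vanishes on $[-1,1]$, and is not identically zero. It increases to $(Q_n-1)_+$ almost everywhere as $\ell\to\infty$. For $H_\ell(r)=q_\ell(r)+q_\ell(-r)$ we have, almost everywhere,

$$\lim_\ell H_\ell\ge(S-2)_+\ge(S-1)_+-\mathbf 1_{[1,\infty)}.$$

Consequently $\lim_\ell J_n[H_\ell](R)\ge\Omega-1/\pi$ for every $R$.

Each $J_n[H_\ell]$ is continuous and tends to infinity at $0$ and at $\infty$. The nested compact sets $\{R:J_n[H_\ell](R)\le\Omega-1\}$ have empty intersection, so one of them is empty. Fix that $\ell$, and put $q=q_\ell$ and $\omega=\min J_n[H_\ell]>\Omega-1$.

The measure $\kappa=q''$ is finite and carried by $|u|\ge1$, and

$$q(s)=\int(s\operatorname{sgn}u-|u|)_+\,\kappa(du).$$

Let $R$ be given by (7).

*2. A continuous distribution of zeros.* On the region $1\le|u|<r<R$, put

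$$d\eta=\frac{\kappa(du)\,dr}{\pi\sqrt{r^2-u^2}},\qquad\psi_{u,r}(v)=\frac{r+uv/r}{\pi\sqrt{r^2-v^2}}\mathbf 1_{|v|<r},\qquad\psi=\int\psi_{u,r}\,d\eta.$$

Each $\psi_{u,r}$ is nonnegative and has mass $r$. By (7), $\eta$ has mass $\omega$ and $\psi$ has mass $n$. With absolute constants,

$$\psi(v)=\frac\omega\pi\big(1+O(|v|)\big)\quad(|v|\le\tfrac12),\qquad\int_{|v|\le2|s|}\Big|\frac v{v-s}\Big|^{1/4}\psi(v)\,dv\le C\omega|s|.\tag{10}$$

The first estimate uses $r>|u|\ge1$. For the second, apply Hölder's inequality to each $\psi_{u,r}$, using $\int_{|v|\le2|s|}\psi_{u,r}^{3/2}\le C|s|$, and integrate against $\eta$.

Put $U(s)=\int\ln|1-s/v|\,\psi(v)dv$ and $\tau=\int(u/r)\,d\eta$. We claim that

$$U(s)+\tau s\le q(s)\quad\text{on }\mathbb R,\quad\text{with equality on }[-R,R].\tag{11}$$

The logarithmic potential of the arcsine law on $[-r,r]$ has derivative $c_r(s)=\operatorname{sgn}(s)(s^2-r^2)^{-1/2}\mathbf 1_{|s|>r}$. That of $\psi_{u,r}$ therefore has derivative $(r+us/r)c_r(s)-u/r$. Hence, almost everywhere,

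$$\operatorname{sgn}(s)\,(U'(s)+\tau)=\int_{|u|<\min(|s|,R)}\left[\frac1\pi\int_{|u|}^{\min(|s|,R)}\frac{(r+us/r)\,dr}{\sqrt{(r^2-u^2)(s^2-r^2)}}\right]\kappa(du).$$

For $|s|\le R$, the two terms in the bracket contribute $\frac12$ and $\frac12\operatorname{sgn}(us)$, so the bracket equals $\mathbf 1_{us>0}$. For $|s|>R$ it is at most $\mathbf 1_{us>0}$. Indeed, if $us>0$ the integrand is positive. If $us<0$ it is first negative and then positive, with integral zero over $(|u|,|s|)$. Comparing with $q'$ and integrating outward from $0$ proves (11).

*3. Discretization.* Let $\nu(v)=\frac12\int_0^v\psi$. For each nonzero integer $j$ in the range of $\nu$, let $v_j\in[-R,R]$ solve $\nu(v_j)=j$. The polynomial $\Pi(s)=\prod(1-s/v_j)$ has degree at most $n/2$. The nodes $v_j$ and the origin divide the line into cells of $d\nu$-mass one, apart from two outer cells of smaller mass.

Let $s>0$ not be a node, and put $\phi(v)=\ln|1-s/v|$. This function is positive and increasing on $(-\infty,0)$, decreasing on $(0,s)$, and negative and increasing on $(s,\infty)$. Assign to each node in $(0,s)$ the cell on its left, and to every other node the cell on its right. Then $\phi(v_j)$ is at most the integral of $\phi\,d\nu$ over its cell.

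Two cells remain: the leftmost one, where $\phi>0$, and the cell $\Delta$ containing $s$. By Jensen's inequality and (10),

$$\ln|\Pi(s)|-\tfrac12U(s)\le-\int_\Delta\phi\,d\nu\le4\ln\Big(1+\int_\Delta\Big|\frac v{v-s}\Big|^{1/4}d\nu\Big)\le4\ln(3+C\omega s).$$

Negative $s$ is treated symmetrically. Together with (11), this gives

$$e^{\tau s}\Pi(s)^2\le C(1+\omega|s|)^8e^{Q_n(s)}.\tag{12}$$

*4. The local limit.* Use the variable $z=\omega s/(2\pi)$, and let $z_j$ be the rescaled nodes. By (10), the rescaled density of $d\nu$ tends to $1$ locally uniformly as $n\to\infty$. In particular $z_j\to j$.

Fix a half-integer $T$ and let $|z|\le T/2$. The nodes and the mass outside $[-T,T]$ contribute $O(|z|/T)$ to $\ln|\Pi|-U/2$. This follows by integration by parts: $\phi$ is monotone there and tends to zero, while the signed counting function of the nodes differs from $\nu$ by at most one. The integral over $[-T,T]$ tends to $\int_{-T}^T\ln|1-z/v|\,dv=O(z^2/T)$.

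Finally, $U(s)=-\tau s$ for $|s|\le1$. Letting first $n$ and then $T$ tend to infinity, we find for every fixed $N$ that

$$\frac{e^{\tau s/2}\,\Pi(s)}{\prod_{0<|j|\le N}(1-z/z_j)}\longrightarrow\prod_{j>N}\Big(1-\frac{z^2}{j^2}\Big)\tag{13}$$

locally uniformly in real $z$.

*5. Damping.* Choose $N$ and real numbers $c_j$, $|j|\le N$, with

$$c_0=1,\qquad\sum_{j\ne0}c_j^2\le\varepsilon,\qquad\sum_jc_jj^i=0\quad(0\le i\le4).$$

To obtain them, average the coefficient sequences of the fifth forward differences with steps $6,6^2,\dots,6^h$, each normalized to equal $1$ at $0$. Their supports meet only at $0$, so $\sum_{j\neq0}c_j^2=251/h$.

The rational function $\sum c_j/(z-j)$ is $O(z^{-6})$ at infinity. Hence

$$G(z):=\frac{\sin\pi z}{\pi}\sum_j\frac{c_j}{z-j}=W(z)\prod_{j>N}\Big(1-\frac{z^2}{j^2}\Big),$$

where $W$ is a polynomial with $W(0)=1$ and $\deg W\le2N-5$. Orthogonality of the cardinal sines gives $\int G^2=\sum c_j^2\le1+\varepsilon$.

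Take $\tau_n=\tau$ and

$$P_n(s)=\frac{\Pi(s)\,W(z)}{\prod_{0<|j|\le N}(1-z/z_j)}.$$

This polynomial has degree at most $n/2-5$. By (13), $K_n(t/\omega)\to k(t)=G(t/2\pi)^2$ locally uniformly, which also gives (9) for $|z|\le2N$. For $|z|>2N$, inequality (9) follows from (12) and $P_n/\Pi=O(|z|^{-5})$. □

### 5.4. Proof of the Asymptotic Law

**Proof of Theorem 2.** It suffices to prove convergence along an arbitrary sequence of densities and thresholds, indexed by $n$. After normalization, write $g_n=g_n(0)e^{\beta_ns-Q_n}$.

Apply (U) to $e^{-\beta_ns}K_n$, with $K_n$ from Proposition 2. By (6), (9) and dominated convergence,

$$\limsup_n\frac{\Omega\,\delta_n}{g_n(0)}\le\lim_n\int K_n(t/\omega)e^{-Q_n(t/\omega)}dt\le2\pi(1+\varepsilon).$$

Conversely, apply (L) to nearly optimal orders and absorb $\beta_n$ into the tilt. This gives functions $K_n$ as in Proposition 1, with $\Omega E_n\le\Omega\delta_n/g_n(0)+1/n$. The right side is bounded. Proposition 1 and Fatou's lemma show that each of its subsequential limits is at least $2\pi$. Since $\varepsilon$ is arbitrary, the theorem follows. □

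**Proof of Theorem 3.** Normalize $Q$ and take $Q_n=Q$.

(i) Apply (U) to $e^{-\beta s}K_n$, with $K_n$ from Proposition 2. By (9), the integral outside a fixed neighborhood of $0$ is $O(\omega^{-2})$. Inside a sufficiently small neighborhood, dominated convergence shows that it equals $\omega^{-1}(g(0)\int k+o(1))$. Let $\varepsilon\to0$.

(ii) By (L), choose $K_n$ of the form in Proposition 1 with $\int e^{-\beta s}K_n\,d\mu\le\delta_n+1/(n\Omega)$. The left side is at least $cE_n$. So Proposition 1 applies along any subsequence on which $\Omega\delta_n$ has a finite limit. By Fatou's lemma and the continuity of $g$ at $0$, that limit is at least $g(0)\int k\ge2\pi g(0)$. □

### 5.5. How Many Moments Are Needed

**Corollary 1.** *For the densities in Table 1 and each fixed $x$ interior to the support, $\delta_n(x)/(xf(x))$ is asymptotic to the stated quantity.*

**Table 1.** Optimal accuracy at a fixed threshold. All parameters are positive and finite.

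| Density | $\delta_n(x)/(xf(x))$ |
|---|---|
| Continuous and positive on $(0,1)$, zero on $(1,\infty)$ | $2\pi\ln(1/x)/n$ |
| Proportional to $t^{c-1}e^{-t^k}$ (Gamma, Weibull) | $2\pi\ln n/(kn)$ |
| Lognormal, with $\operatorname{Var}(\ln X)=\sigma^2$ | $\pi\sigma\sqrt{2/n}$ |
| Continuous and positive on $(0,\infty)$, with $tf(t)=t^{a+o(1)}$ at $0$ and $tf(t)=t^{-b+o(1)}$ at $\infty$ | $2\pi^2/((a+b)\ln n)$ |

**Proof.** For the first row, put $d=\ln(1/x)$. Apply Theorem 3(i) to the potential that is zero on $(-\infty,d]$ and infinite elsewhere. Apply Theorem 3(ii) to the one that is zero on $[-d',d']$ and infinite elsewhere, where $d'<d$. Their values of $\Omega_n$ are $n/d$ and $n/d'$. Let $d'\uparrow d$.

For the next two rows we use Theorem 2. If $\min(S,1)\le\gamma^2r^2$, splitting the integral at $R/2$ shows that replacing $(S-1)_+$ by $S$ changes $J_n$ by $O(\gamma)$, uniformly in $R$.

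In the second row, passing to $X^k$ reduces the problem to $k=1$. Then $S=2x(\cosh r-1)$ corresponds to $\kappa(du)=xe^udu$. In terms of the modified Bessel functions, (7) gives

$$\Omega_n=x\int_0^RI_0(r)\,dr+O(\sqrt{1+x}),\qquad xRI_1(R)=n.\tag{14}$$

For fixed $x$ we have $R\sim\ln n$ and $\int_0^RI_0\sim I_1(R)$, so $\Omega_n\sim n/\ln n$.

In the third row, $S=r^2/\sigma^2$ and $J_n[S]=n/R+R/(2\sigma^2)$. Its minimum is $\sqrt{2n}/\sigma$.

For the last row, (7) gives, for $h,u>0$,

$$\min J_n[h(r-u)_+]=\frac h\pi\operatorname{arcsinh}\frac{\pi n}{hu}.\tag{15}$$

Apply Theorem 3 with $\beta=0$ and $Q(s)=c\max(-as,bs)$, taking $c<1$ in (i) and $c>1$ in (ii). By (15), $\Omega_n(Q)\sim c(a+b)\ln n/\pi$. Let $c\to1$. □

The uniformity in Theorem 2 allows the threshold to move into the tail. For $p=P(X>x)$, let $n(p,\varepsilon)$ be the least $n$ with $\delta_n(x)\le\varepsilon p$.

**Corollary 2.** *Fix $\varepsilon>0$ and let $p\to0$.*

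*(i) For a Weibull law of any shape,*

$$n(p,\varepsilon)\sim RI_1(R)\ln\frac1p,\qquad\text{where }\int_0^RI_0(r)\,dr=\frac{2\pi}\varepsilon.$$

*(ii) For the Lomax law $P(X>t)=(1+t)^{-b}$, $b>0$,*

$$n(p,\varepsilon)\sim\frac{b+1}{\pi b}\sinh\Big(\frac{2\pi^2b}{(b+1)\varepsilon}\Big)\ln\frac1p.$$

**Proof.** Put $L=\ln(1/p)$ and $n=\lfloor cL\rfloor$, with $c>0$ fixed.

(i) After a power transformation and a change of scale, $X$ is standard exponential. Then $x=L$ and $xf(x)=Lp$. Theorem 2 and (14) give $\delta_n/p\to2\pi/\int_0^RI_0$, where $RI_1(R)=c$.

(ii) Here $xf(x)/p\to b$ and $u=\ln x\sim L/b$. With $h=b+1$,

$$S(r)=h\ln\frac{1+x^2+2x\cosh r}{(1+x)^2}.$$

For $x\ge1$, the fraction lies between $e^{r-u}/4$ and $1+e^{r-u}$. Hence

$$h(r-u-C)_+\le(S-1)_+\le h(r-u+C)_+$$

for a constant $C=C(b)$. Theorem 2 and (15) give

$$\frac{\delta_n}p\longrightarrow\frac{2\pi^2b}{h\operatorname{arcsinh}(\pi bc/h)}.$$

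In both cases the limit is continuous and strictly decreasing in $c$. Since $\delta_n$ is nonincreasing in $n$, equating the limit to $\varepsilon$ proves the claim. □

**Example 2.** Take $\varepsilon=1$, so the guaranteed interval is as long as the probability itself. As $p\to0$, a Weibull law needs about $12\ln(1/p)$ optimally chosen moments. The Lomax law with $b=2$ needs about $1.2\times10^5\ln(1/p)$.

## 6. Conclusions

When fractional moments are judged by the interval they guarantee for one probability, the results above give:

1. the reduction of the choice of $n\ge3$ orders to that of one coalescent order, for every distribution satisfying the assumptions of Section 2;
2. for odd $n$, the exact formula (4), which extends Chernoff's bound and has at most $(n+1)/2$ local minima;
3. the asymptotic accuracy with its exact constant, uniformly when $\ln X$ has a log-concave density;
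4. a logarithmic rate, which no choice of real orders improves, for the densities with two power tails in Table 1.

These results describe what the moments themselves certify. For a particular smooth density, the MaxEnt error can be much smaller than $\delta_n(x)$, but guaranteeing this requires information beyond the prescribed moments. The uniqueness question for the entropy criterion of [1] is a different problem and is not settled here, nor is the choice of one set of orders for all thresholds at once.
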